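# Nearest Neighbors of Lines and Curved Paths in High Dimensions: A Space–Time Trade-off for Every Query Exponent

Claude

*Autonomous unpublished manuscript*

***Abstract*—We reduce approximate nearest neighbor queries for lines, flats and curved paths among $N$ points of Euclidean $\mathbb R^d$ to point queries. Suppose that $c$-approximate point search takes space $dN^{1+\sigma}$ and time $dN^\rho$. For fixed $k$ and every $\rho\in[0,1]$, we answer $(c+\epsilon)$-approximate $k$-flat queries in time $O(dN^{\rho+\delta})$ with space $O(dN^{s+\delta})$, where $s=\max\{1+\sigma,(k+1)(1-\rho)\}$ and $\epsilon,\delta>0$ are arbitrary constants. The two terms are the exponents of two special cases: point search, and the classical trade-off for point–hyperplane incidence. For lines and segments with $c\ge1.85$, the trade-off in any dimension is the planar one, space $\times$ time$^2\approx N^2$, up to powers of $d$. For $\rho\ge k/(k+1)$, the exponents of point search carry over to all closed $k$-dimensional semialgebraic queries of bounded complexity, including polynomial paths of any fixed degree. The algorithms are randomized and run on the real RAM. Their bounds do not depend on the extent of the data or the length of the query.**

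## I. Introduction

A sampling-based motion planner can predict whether a local path is in collision from the stored samples nearest to that path. This requires nearest neighbor search in which the query is a line or a curve. Sampling the path and running a point query at each sample is expensive when the path is long compared with the search radius.

Pan & Manocha (2016, Theorem 4) answer a line query in time $O(N^\rho)$ with $N^\rho$ hash tables, by applying locality-sensitive hashing (LSH) after a quadratic embedding. Their exponent $\rho$ depends on the data and on the query. It tends to $1$ as the radius of the dataset grows relative to the search radius. Their method also requires a local path to stay close to a straight segment. The best published worst-case bounds that we know of, due to Andoni et al. (2009) and Mulzer et al. (2015), concern straight queries and never go below query time $N^{1/2}$.

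**Main Results:** We give a reduction to point search that works at every query exponent and also handles curved queries of bounded complexity (Theorem 4). It has the following consequences for Euclidean $c$-approximate search, where we omit factors $dN^\delta$.

- Lines and segments can be answered in space $N^{1+\rho}$ and time $N^\rho$ with $\rho=\max\{1/3,\,1/(2c^2-1)\}$. This has the form of the bound of Pan and Manocha, with an exponent that depends only on $c$.
- For $c\ge1.85$ and every $\rho\in[0,1/2]$, lines and segments can be answered in space $N^{2-2\rho}$ and time $N^\rho$.
- For $c\ge1.85$, polynomial paths of any fixed degree can be answered in space $N$ and time $N^{1/2}$. The same bounds hold for sufficiently smooth paths whose derivatives can be evaluated, with a small additive error (Theorem 5).

For flats, improving the trade-off would require improving one of its two special cases (Section VI). We do not prove an unconditional lower bound.

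Section II reviews earlier work, and Section III gives notation and an outline. Section IV presents the data structure, Section V extends it, and Section VI compares the bounds. The longer proofs are in the appendices.

## II. Related Work and Background

### A. Line and Flat Queries

Embeddings that turn subspace search into point search were used by Basri et al. (2011) and Pan & Manocha (2016). Andoni et al. (2009) obtained $(1+\epsilon)$-approximate line queries in time $d^3N^{1/2+\delta}$ and space $d^2N^{O(1/\epsilon^2+1/\delta^2)}$.

The closest work is that of Mulzer et al. (2015). From a point structure with space $N^{1+\sigma}$ and time $N^\rho$, they answer $k$-flat queries in time $N^{k/(k+1-\rho)+\delta}$ and space $N^{1+\sigma k/(k+1-\rho)}$, up to powers of $d$ and $\log N$. Recently, Xie et al. (2026) gave a graph index for line queries and evaluated it experimentally.

We take three ideas from Andoni et al. and Mulzer et al. A projection to constant dimension gives a coarse distance estimate. Clusters of points near a flat are searched through their residuals. A grid supplies the point queries within a cluster.

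### B. Point Queries

An $(r,c)$-near neighbor structure receives a point $\mathbf p$. If some data point is within distance $r$ of $\mathbf p$, the structure returns one within distance $cr$ with probability at least $1/10$. We call a pair $(\sigma,\rho)$, with $\sigma\ge0$ and $0\le\rho\le1$, *attainable for $c$* if every set of $n$ points in $\mathbb R^d$ has such a structure, for every $r$, with space $dn^{1+\sigma+o(1)}$ and query time $dn^{\rho+o(1)}$.

**Theorem 1:** (Point-point query) (Andoni et al. 2017) For $c>1$, the pair $(\sigma,\rho)$ is attainable whenever
$$c^2\sqrt\rho+(c^2-1)\sqrt\sigma\ \ge\ \sqrt{2c^2-1}.\tag{1}$$

### C. Geometric Tools

A set *crosses* another if it meets it without containing it. Besides quantifier elimination (Basu et al. 2006), we use three published results.

**Partitions** (Matoušek & Patáková 2015, Theorems 1.1 and 1.3). Let $P$ be a set of $n$ points in $\mathbb R^{k+1}$, $k\ge1$, and let $u>1$. In time $nu^{O(1)}$ one can compute numbers $u_1,\dots,u_{k+1}\in[u,u^{O(1)}]$ and a partition of $P$ into a set $P^*$ of size $u^{O(1)}$ and $u^{O(1)}$ parts $P_{ij}$, with $|P_{ij}|\le n/u_i$. Each part comes with a connected semialgebraic set $S_{ij}\supseteq P_{ij}$ of complexity $u^{O(1)}$. For each $i$, the zero set of a polynomial of degree at most $\Delta$ crosses $O(u_i^{k/(k+1)})$ of the sets $S_{ij}$. The constants depend only on $k$ and $\Delta$.

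**Cuttings** (Chazelle 1993). Given $n$ hyperplanes in $\mathbb R^b$ and $v\ge1$, one can partition $\mathbb R^b$ in time $O(nv^{b-1})+O(v^b)$ into $O(v^b)$ relatively open, possibly unbounded simplices, each crossed by at most $n/v$ of the hyperplanes. The constants depend only on $b$.

**Nets** (Yomdin & Comte 2004, Chapter 5). For $0<\eta\le1$, a semialgebraic subset of the unit ball of dimension at most $k$ can be covered by $O(\eta^{-k})$ balls of radius $\eta$ centered in the set. The constant depends only on the ambient dimension and on the number and degrees of the defining polynomials.

## III. Overview

### A. Notations and Symbols

The database $\mathcal D$ consists of $N$ points in $\mathbb R^d$, and $\operatorname{dist}$ is Euclidean distance. Fix integers $k,m\ge1$. A *$(k,m)$-shape* is a nonempty closed set
$$Q=\{\mathbf a+\mathbf B\mathbf z:\mathbf z\in S\}\subseteq\mathbb R^d.$$
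Here $\mathbf B$ has at most $m$ columns, and $S$ is a set of dimension at most $k$, given by a Boolean combination of at most $m$ polynomial equations and inequalities of degree at most $m$. All of $\mathbf a,\mathbf B,S$ are supplied at query time. The shape is *polyhedral* if $S$ is given by a conjunction of linear conditions.

Lines, segments, $k$-flats and $k$-simplices are polyhedral shapes. A polynomial path of degree $g$ is a $(1,g+1)$-shape, with $S=\{(\xi,\xi^2,\dots,\xi^g):0\le\xi\le1\}$. Every shape lies in a flat of dimension at most $m$, and its translates are shapes of the same kind.

We use the real RAM, with unit cost for Gaussian sampling and for roots of polynomials of constant degree. Thus $\operatorname{dist}(\mathbf x,Q)$ can be computed in $O(d)$ time. Time and space bounds are in expectation, and each query is chosen independently of the random bits. Hidden constants may depend on the fixed parameters, but never on $N$, $d$, the data or the query.

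### B. Two Coarse Searches

Our basic operation finds the points near $Q$, with distances distorted by a factor $N^\tau$ for a small $\tau>0$. It returns them as a disjoint union of stored sets. We apply this operation twice.

Each set returned by the first search is near $Q$, and is therefore near a flat that can be fitted in advance. Write each of its points as $\mathbf x=\pi(\mathbf x)+e(\mathbf x)$, where $\pi$ is the projection onto that flat. The second search finds, for each offset $\mathbf w$ in a small grid, the points for which $\pi(\mathbf x)+\mathbf w$ is very close to $Q$. A fine enough grid makes the distortion of this search harmless. It remains to find a residual $e(\mathbf x)$ close to $\mathbf w$, which is a point query.

A stored set $C$ costs about $|C|^{1+\sigma}$ in space, and about $|C|^\rho$ in time when it is used. We therefore need to control power sums of the sizes of both the stored sets and the returned sets.

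## IV. Shape-Point Nearest Neighbor Query

### A. Locality-Sensitive Projections

For a $(k+1)\times d$ matrix $\mathbf G$ with independent standard normal entries, put
$$\phi_{\mathbf G}(\mathbf x,Q)=\inf_{\mathbf y\in Q}\|\mathbf G(\mathbf y-\mathbf x)\|_\infty .$$
A small value of $\phi_{\mathbf G}$ plays the role of a hash collision. The next theorem shows that $k+1$ rows suffice, whatever the degree of $Q$. It is proved by a net argument of the kind used for projections of curves and surfaces (Agarwal et al. 2007).

**Theorem 2:** Let $Q$ be a $(k,m)$-shape, $t=\operatorname{dist}(\mathbf x,Q)>0$ and $A\ge1$. Then
$$\mathbb P[\phi_{\mathbf G}(\mathbf x,Q)>At]\le2(k+1)e^{-A^2/2},\qquad \mathbb P[\phi_{\mathbf G}(\mathbf x,Q)<t/A]\le C_0A^{-1/2},$$
where $C_0$ depends only on $k$ and $m$.

Appendix A gives the proof.

Fix $\tau>0$, and set $A=N^\tau$ and $M=\lceil8/\tau\rceil$. A *sketch* is a function $\phi=\max_{j\le M}\phi_{\mathbf G_j}$, with independent matrices $\mathbf G_j$. For each fixed pair $(\mathbf x,Q)$, the inequalities
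$$\operatorname{dist}(\mathbf x,Q)/A\ \le\ \phi(\mathbf x,Q)\ \le\ A\operatorname{dist}(\mathbf x,Q)\tag{2}$$
fail with probability at most $C_0^MN^{-4}+2M(k+1)e^{-A^2/2}$. For large $N$ this is at most $N^{-3}$. When $\mathbf x\in Q$, (2) always holds.

### B. Partitions with Small Power Sums

For a degree $\Delta\ge1$ and $0<\rho\le1$, define
$$\theta=\frac{k}{k+1},\qquad b=\binom{k+1+\Delta}{\Delta}-1,\qquad \beta=\max\Big\{1,\ b-(b-1)\frac{\rho}{\theta}\Big\}.\tag{3}$$
For $\Delta=1$ we have $b=k+1$ and $\beta=\max\{1,(k+1)(1-\rho)\}$.

**Theorem 3:** Fix $k,\Delta,\rho,\tau$ as above and an integer $L\ge1$. Consider $n$ items $x$, each carrying points $\mathbf y_1(x),\dots,\mathbf y_L(x)\in\mathbb R^{k+1}$. In time $O(n^{\beta+\tau})$ one can build a structure that stores sets of items with
$$\sum_{C\text{ stored}}|C|^\beta=O(n^{\beta+\tau}).$$
Given polynomials $f_1,\dots,f_L$ of degree at most $\Delta$, it returns, in time $O(n^{\rho+\tau})$, pointers to stored sets that partition the items. On each returned set, the sign of every $f_j(\mathbf y_j(x))$ is constant. Moreover,
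$$\sum_{C\text{ returned}}|C|^\rho=O(n^{\rho+\tau}).$$

Appendix B gives the proof. Multi-level structures, and trade-offs that combine partitions with dual cuttings, are classical (Matoušek 1993). Alternating between primal and dual space is familiar from Hopcroft's problem (Chan & Zheng 2022). Here we take both steps at every node, in a ratio chosen so that the two power sums are bounded together.

Theorem 3 lets us answer a *tube query* $(Q,R)$, which asks for $\{\mathbf x:\phi(\mathbf x,Q)<R\}$. Indeed, $\mathbf x$ belongs to this set exactly when
$$\mathbf G_j\mathbf x\in\mathbf G_jQ+(-R,R)^{k+1}\quad\text{for all }j\le M.$$
By quantifier elimination, membership in each set on the right is determined by the signs of $L_0$ polynomials of degree at most $\Delta$. The numbers $L_0$ and $\Delta$ depend only on $k$ and $m$, and the polynomials can be computed in $O(d)$ time. For polyhedral shapes, Fourier–Motzkin elimination gives $\Delta=1$.

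Apply Theorem 3 with $L=ML_0$, and test one member of each returned set using its stored projections. This answers a tube query on $n$ points in time $O(d+n^{\rho+\tau})$, as a disjoint union of stored sets that obey the bounds of the theorem.

### C. Fitting a Flat

The following lemma is the greedy column pivoting of Businger & Golub (1965). We include its short analysis.

**Lemma 1:** For a nonempty finite set $C\subset\mathbb R^d$, one can compute in time $O(d|C|)$ a flat $F_C$ of dimension at most $m$ such that
$$\omega_C:=\max_{\mathbf x\in C}\operatorname{dist}(\mathbf x,F_C)\le\kappa\max_{\mathbf x\in C}\operatorname{dist}(\mathbf x,F)$$
for every flat $F$ of dimension at most $m$. Here $\kappa$ depends only on $m$.

*Proof:* Translate a point of $C$ to the origin. For $i=1,\dots,m+1$, choose $\mathbf p_i\in C$ farthest from $\operatorname{span}(\mathbf p_1,\dots,\mathbf p_{i-1})$, and let $h_i$ be its distance. Put $F_C=\operatorname{span}(\mathbf p_1,\dots,\mathbf p_m)$. Then $h_1\ge\dots\ge h_{m+1}=\omega_C$, and we may assume $\omega_C>0$.

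Gram–Schmidt factors the matrix $\mathbf P=(\mathbf p_1\cdots\mathbf p_{m+1})$ as $\mathbf E\operatorname{diag}(h_i)\mathbf U$, where $\mathbf E$ has orthonormal columns and $\mathbf U$ is unit upper triangular. The greedy choice gives $|U_{ij}|\le1$. By Cramer's rule, $\|\mathbf U^{-1}\|$ is bounded in terms of $m$.

Suppose that $C$ lies within distance $t$ of $F$, and let $V$ be the direction space of $F$. Each $\mathbf p_i$ is within $2t$ of $V$. Since $\dim V\le m$, some unit vector $\boldsymbol\lambda\in\mathbb R^{m+1}$ satisfies $\mathbf P\boldsymbol\lambda\perp V$. Hence
$$\omega_C/\|\mathbf U^{-1}\|\le\|\mathbf P\boldsymbol\lambda\|\le2t\sqrt{m+1}.\qquad\blacksquare$$

### D. The Data Structure

Fix $0<\epsilon\le1$ and draw two independent sketches $\phi$ and $\phi'$. The structure has three levels.

1. Build the tube structure for $\mathcal D$ and $\phi$.
2. For each set $C$ stored at level 1, compute $F_C$. Let $\pi_C$ be the orthogonal projection onto $F_C$, and put $e_C(\mathbf x)=\mathbf x-\pi_C(\mathbf x)$. Build the tube structure for $\phi'$ on the items $\mathbf x\in C$, placed at the points $\pi_C(\mathbf x)$.
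3. For each set $C'\subseteq C$ stored at level 2, record one member. If $\omega_C>0$, also build $(r,c)$-near neighbor structures on $e_C(C')$ for all radii $r=\omega_C(1+\epsilon)^i$, $i\in\mathbb Z$, in $[\omega_C/N,\,N\omega_C]$. Use $O(\log N)$ independent copies per radius, so that all copies fail with probability at most $N^{-2}$.

**Algorithm 1:** `shape-point-query`$(Q)$

1. Find a point $\mathbf x_0\in\mathcal D$ that minimizes $\phi(\cdot,Q)$, and set $R=\phi(\mathbf x_0,Q)$. If $R=0$, return $\mathbf x_0$. Otherwise set $h=\epsilon R/A^4$.
2. Make the level-1 tube query $(Q,A^3R)$.
3. For each returned set $C$, compute a linear subspace of dimension at most $2m+1$ that contains $Q-F_C$. Within it, take an $h$-dense grid $W_C$ for the ball of radius $(\kappa+1)A^4R$ about the origin. For each $\mathbf w\in W_C$, make the level-2 tube query $(Q-\mathbf w,A^2h)$ in the structure of $C$.
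4. For each set $C'$ returned for $\mathbf w$, query all its near neighbor structures with $\mathbf w$. The answers and the recorded member of $C'$ are candidates.
5. Return the point closest to $Q$ among $\mathbf x_0$ and the candidates.

**Theorem 4:** (Shape-point query) Fix $k,m\ge1$, $c\ge1$ and $\epsilon,\delta>0$, and let $(\sigma,\rho)$ be attainable for $c$. Put
$$s=\max\Big\{1+\sigma,\ \ b-(b-1)\frac{k+1}{k}\rho\Big\},$$
where $b$ is the constant in (3), which depends only on $k$ and $m$. Every set $\mathcal D$ of $N$ points in $\mathbb R^d$ has a data structure of size $O(dN^{s+\delta})$ with the following property. Given a $(k,m)$-shape $Q$, it returns in time $O(dN^{\rho+\delta})$ a point $\mathbf x\in\mathcal D$ such that, with probability at least $1-1/N$,
$$\operatorname{dist}(\mathbf x,Q)\le(c+\epsilon)\operatorname{dist}(\mathcal D,Q).$$
In particular:

- if the queries are polyhedral, then $s=\max\{1+\sigma,\,(k+1)(1-\rho)\}$ for every $\rho$;
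- if $\rho\ge k/(k+1)$, then $s=1+\sigma$ for all $(k,m)$-shapes.

If the point structure can be built in time $dn^{1+\sigma+o(1)}$, then this structure can be built in time $O(dN^{s+\delta})$.

Appendix C gives the proof.

## V. Extensions for Local Path Queries

Throughout this section, $c,\epsilon,\delta,\sigma,\rho$ are as in Theorem 4.

### A. Smooth Local Paths

For $\rho\ge1/2$, the exponents in Theorem 4 do not depend on the degree of a path. We can therefore approximate a smooth path by a few pieces of high degree.

**Theorem 5:** Suppose $\rho\ge1/2$. Fix $\alpha>0$ and put $g=\lceil2\alpha/\delta\rceil$. There is a structure of size $O(dN^{1+\sigma+\delta})$ with the following property. Let $Q$ be the image of a $C^{g+1}$ path $\gamma:[0,1]\to\mathbb R^d$ with $\|\gamma^{(g+1)}\|\le\Lambda$, whose derivatives of orders $0,\dots,g$ can be evaluated in $O(d)$ time. In time $O(dN^{\rho+\delta})$, the structure returns $\mathbf x\in\mathcal D$ such that, with probability at least $1-1/N$,
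$$\operatorname{dist}(\mathbf x,Q)\le(c+\epsilon)\operatorname{dist}(\mathcal D,Q)+(c+\epsilon+1)\Lambda N^{-\alpha}.$$

*Proof:* Build the structure of Theorem 4 for $(1,g+1)$-shapes, with $\delta/2$ in place of $\delta$. Cut $[0,1]$ into $T=\lceil N^{\delta/2}\rceil$ equal intervals, and replace $\gamma$ on each by its Taylor polynomial of degree $g$. The pointwise error is at most $E=\Lambda T^{-g}\le\Lambda N^{-\alpha}$.

Query all $T$ pieces, and return the answer that is closest to its own piece. Some piece is within $\operatorname{dist}(\mathcal D,Q)+E$ of $\mathcal D$. If the query for that piece succeeds, the returned point is within $(c+\epsilon)(\operatorname{dist}(\mathcal D,Q)+E)+E$ of $Q$. ■

By comparison, approximating even a unit circle to error $N^{-\alpha}$ takes $\Omega(N^{\alpha/2})$ straight segments.

### B. Several Neighbors

A collision classifier usually consults several samples. The standard device of splitting the database at random supplies them.

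**Theorem 6:** Let $k,m,s$ be as in Theorem 4, and let $K\le N$ be given at preprocessing. With space $O(dN^{s+\delta})$ and time $O(dK^{1-\rho}N^{\rho+\delta})$, one can return, for a $(k,m)$-shape $Q$ and with probability at least $1-1/N$, distinct points $\mathbf x_1,\dots,\mathbf x_K\in\mathcal D$ with $\operatorname{dist}(\mathbf x_i,Q)\le(c+\epsilon)t_i$ for all $i$. Here $t_i$ is the $i$-th smallest distance from a data point to $Q$.

*Proof:* In each of $J=\lceil3\log_2N\rceil$ independent rounds, assign the points independently and uniformly to $4K$ buckets. Apply Theorem 4 with $\delta/2$ to each bucket, and scan buckets of fewer than four points. Query every nonempty bucket, and output the best $K$ distinct answers in order. The bucket sizes $n_j$ of one round satisfy $\sum n_j^s\le N^s$ and $\sum n_j^\rho\le(4K)^{1-\rho}N^\rho$. This gives the space and time bounds.

Fix $i\le K$. Before a round, let $X$ be the set of points already found within distance $(c+\epsilon)t_i$ of $Q$. Suppose that the deficit $q=i-|X|$ is positive. Choose a set $Y$ of $q$ points outside $X$ from among the $i$ nearest. With probability at least $3/4$, a given point of $Y$ shares its bucket with no other point of $X\cup Y$. Its bucket then yields a new point within distance $(c+\epsilon)t_i$ with probability at least $3/4$. Different buckets yield different points, so the expected deficit after the round is at most $q/2$. After $J$ rounds, some $i$ has a positive deficit with probability at most $K^22^{-J}\le1/N$. ■

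## VI. Results and Discussions

### A. Explicit Exponents

**Corollary 1:** For fixed $k,m$, $c>1$ and $\delta>0$, $c$-approximate queries can be answered, with probability at least $1-1/N$, in space $O(dN^{s+\delta})$ and time $O(dN^{\rho+\delta})$ in each of these cases:

(a) lines and segments, with $\rho=\max\{1/3,\,1/(2c^2-1)\}$ and $s=1+\rho$;

(b) polyhedral $(k,m)$-shapes, when $c^2\ge2+\sqrt2$, with any $\rho\in[0,k/(k+1)]$ and $s=(k+1)(1-\rho)$;

(c) all $(k,m)$-shapes, with $\rho=\max\{k/(k+1),\,(2c^2-1)/c^4\}$ and $s=1$.

*Proof:* Increasing $\sigma$ slightly makes (1) strict, so that it also holds for a slightly smaller $c$. Hence the loss $\epsilon$ in Theorem 4 can be absorbed into $\delta$. For (a), take $\sigma=\rho$ and note that $2-2\rho\le1+\rho$. For (c), take $\sigma=0$.

For (b), take $\sigma=\max\{0,1-2\rho\}$, so that $1+\sigma\le(k+1)(1-\rho)$. The left side of (1) is then concave on $[0,1/2]$ and increasing afterwards. It suffices to check (1) at $\rho=0$ and $\rho=1/2$. Both conditions read $c^4-4c^2+2\ge0$. ■

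The condition in (b) holds for $c\ge1.85$. Table I compares the bounds at $c=2$.

| Method | Query | Space | Time |
|---|---|---|---|
| Pan & Manocha (2016) | line | $N^{1+\rho}$ | $N^\rho$, with $\rho$ not bounded away from $1$ |
| Andoni et al. (2009) | line | $N^{O(1/\delta^2)}$ | $N^{1/2}$ |
| Mulzer et al. (2015), with Theorem 1 | line | $N$ | $N^{16/25}$ |
| Mulzer et al. (2015), with Theorem 1 | line | $N^{25/18}$ | $N^{1/2}$ |
| Corollary 1 | line, or path of fixed degree | $N$ | $N^{1/2}$ |
| Corollary 1 | line or segment | $N^{4/3}$ | $N^{1/3}$ |
| Corollary 1 | line or segment | $N^2$ | $1$ |

TABLE I: Bounds for $c=2$, omitting factors $d^{O(1)}N^\delta$.

### B. Optimality

Any $c$-approximate structure for $k$-flats solves two other problems within the same bounds.

First, it answers $c$-approximate point queries. Place the data in $\mathbb R^d\times\{\mathbf 0\}\subset\mathbb R^{d+k}$ and query the flat $\{\mathbf p\}\times\mathbb R^k$. Thus, apart from the losses $\epsilon$ and $\delta$, the term $1+\sigma$ is necessary when $\sigma$ is the best exponent for point search at the given $c$ and $\rho$.

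Second, in $\mathbb R^{k+1}$ it decides whether a query hyperplane contains a data point, since an approximate answer must then have distance zero. A space exponent below $(k+1)(1-\rho)$ would beat the classical trade-off for this problem (Matoušek 1993). For $k=1$, Erickson (2000) proved space $\times$ time$^2=\Omega(N^2)$ for partition graphs. That lower bound applies only to this restricted class of data structures.

## VII. Conclusion and Future Work

For flats of fixed dimension, the space exponent of approximate nearest neighbor search is, up to the losses $\epsilon$ and $\delta$, at most the larger of the point-search exponent and the classical incidence exponent. Curved queries of bounded complexity have the exponents of point search once $\rho\ge k/(k+1)$.

Two limitations remain. For curved queries with $\rho<k/(k+1)$, the constant $b$ comes from linearization, and we do not claim that it is the best possible. Also, the hidden constants grow rapidly with $m$ and $1/\delta$, so use in a planner would need a simpler tube structure.

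## Appendix A: Proof of Theorem 2

Let $\mathbf y\in Q$ be a point nearest to $\mathbf x$. The $k+1$ coordinates of $\mathbf G(\mathbf y-\mathbf x)$ are centered normal variables of variance $t^2$. The Gaussian tail bound gives the first inequality.

For the second, put $\eta=1/A$ and $\lambda=\eta^{-1/(2k+2)}\ge1$. Let $V$ be the span of $\mathbf a-\mathbf x$ and the columns of $\mathbf B$, so that $\dim V\le m+1$. Consider the set of directions
$$U=\Big\{\frac{\mathbf y-\mathbf x}{\|\mathbf y-\mathbf x\|}:\mathbf y\in Q\Big\}\subset V.$$
It is a semialgebraic image of $S$, so its dimension is at most $k$. In orthonormal coordinates of $V$, its complexity is bounded in terms of $m$. Hence it has an $\eta$-net $U_0\subseteq U$ of size $O(\eta^{-k})$.

Let $Z$ be the largest norm of the projection of a row of $\mathbf G$ onto $V$. Since $\mathbb E[Z^{k+1}]=O(1)$, Markov's inequality gives
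$$\mathbb P[Z>\lambda]=O(\lambda^{-(k+1)})=O(\eta^{1/2}).$$

Suppose that $Z\le\lambda$ and $\phi_{\mathbf G}(\mathbf x,Q)<\eta t$. Every point of $Q$ is at distance at least $t$ from $\mathbf x$, so some $\mathbf u\in U$ has $\|\mathbf G\mathbf u\|_\infty<\eta$. A net point $\mathbf u_0$ within distance $\eta$ of $\mathbf u$ then satisfies $\|\mathbf G\mathbf u_0\|_\infty\le2\lambda\eta$.

For a fixed unit vector $\mathbf u_0$, this last event has probability at most $(2\lambda\eta)^{k+1}$. A union bound over $U_0$ gives $O(\eta\lambda^{k+1})=O(\eta^{1/2})$. Adding the two probabilities proves the theorem. ■

## Appendix B: Proof of Theorem 3

We may assume $\rho\le\theta$. Otherwise use the structure for $\theta$, which also has $\beta=1$, together with $|C|^\rho\le n^{\rho-\theta}|C|^\theta$. For $\rho\le\theta$, definition (3) gives
$$(\theta/\rho-1)(b-\beta)=\beta-1.\tag{4}$$
We first treat $L=1$ with distinct points.

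**Dual space.** Polynomials of degree at most $\Delta$ in $k+1$ variables have $b+1$ coefficients. Fixing one coefficient to be $+1$ or $-1$ gives $2(b+1)$ affine spaces of dimension $b$, which we call charts. Every nonzero polynomial is a positive multiple of a member of some chart. For the zero polynomial, we store and return the whole set.

On a chart, the function $f\mapsto f(\mathbf y)$ is either constant or vanishes on a hyperplane, which we call the hyperplane of $\mathbf y$. Distinct points have distinct hyperplanes.

**Construction.** Let $u$ be a large constant, chosen below. At a node holding a set $P$ of $n$ points, compute the partition of Section II-C with parameter $u$. Store the parts $P_{ij}$ and the singletons of $P^*$. Put
$$v_i=u_i^{\theta/\rho-1}\ge1.$$
For each part $P_{ij}$ and each chart, compute a cutting with parameter $v_i$ of the hyperplanes of the points of $P_{ij}$.

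Consider a cell of this cutting. At most $|P_{ij}|/v_i$ points have hyperplanes that cross the cell. If there are any, they form a child of the node, on which we recurse. For every other $\mathbf y\in P_{ij}$, the sign of $f(\mathbf y)$ is constant as $f$ ranges over the cell. We store these points in three sets, according to that sign.

**Query.** Scale $f$ into a chart. At a node, return the singletons of $P^*$. Also return each $P_{ij}$ for which the zero set of $f$ does not cross $S_{ij}$. Since $S_{ij}$ is connected, $f$ has constant sign on such a part. For each remaining part, find the cell that contains $f$, return its three sets, and visit its child. By induction, the returned sets partition $P$, and $f$ has constant sign on each.

**Power sums.** In the next two displays, the constants do not depend on $u$. Summing over all children $P'$ of a node gives
$$\sum_{P'}|P'|^\beta\le\sum_{i,j}O(v_i^b)\Big(\frac{|P_{ij}|}{v_i}\Big)^\beta\le\sum_iO(v_i^{b-\beta})\Big(\frac n{u_i}\Big)^{\beta-1}n=O(n^\beta),$$
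because $v_i^{b-\beta}=u_i^{\beta-1}$ by (4). A query visits at most one child for each crossed part, so
$$\sum_{P'\text{ visited}}|P'|^\rho\le\sum_iO(u_i^\theta)\Big(\frac n{u_iv_i}\Big)^\rho=O(n^\rho),$$
because $(u_iv_i)^\rho=u_i^\theta$.

Every child has at most $n/u$ points. Raising the exponents by $\tau$ therefore gains a factor $u^{-\tau}$. We fix $u$ so large that
$$\sum_{P'}|P'|^{\beta+\tau}\le\tfrac12n^{\beta+\tau},\qquad\sum_{P'\text{ visited}}|P'|^{\rho+\tau}\le\tfrac12n^{\rho+\tau}.$$

Now let $n$ be the size of the root. Summing over depths, $\sum|P|^{\beta+\tau}\le2n^{\beta+\tau}$ over all nodes, and $\sum|P|^{\rho+\tau}\le2n^{\rho+\tau}$ over the visited nodes. With $u$ fixed, a node is built in $O(|P|)$ time, stores $O(1)$ subsets of $P$, and is processed by a query in $O(1)$ time. All the stated bounds follow.

**Repeated points.** Group the distinct locations by their multiplicity, in ranges $[2^i,2^{i+1})$, and build one structure per group. Group $i$ has at most $n/2^i$ locations. Passing from locations to items multiplies set sizes by at most $2^{i+1}$, so each group obeys the stated bounds. The $O(\log n)$ groups are absorbed by starting with $\tau/2$.

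**Several polynomials.** Use the case $L=1$ with $\tau/L$ in place of $\tau$. Build the structure for $\mathbf y_1$, then a structure for $\mathbf y_2$ on each of its stored sets, and so on. A query refines its partition one level at a time. For $\mu\in\{\beta,\rho\}$,
$$\sum|C|^{\mu+\tau/L}\le n^{\tau/L}\sum|C|^\mu.$$
Thus each level multiplies the bounds on the power sums, and on the construction and query times, by $O(n^{\tau/L})$. ■

## Appendix C: Proof of Theorem 4

We may assume $\epsilon,\delta\le1$. We prove the approximation factor $c(1+4\epsilon)$, which suffices after replacing $\epsilon$ by $\epsilon/(4c)$. We may also assume $\rho>0$: the case $\rho=0$ follows by applying the theorem with $\delta/2$ in place of both $\rho$ and $\delta$, which does not increase $s$. Databases of bounded size are scanned, so let $N$ be large. Set
$$\tau=\frac{\delta}{16m+11},$$
and note that $s=\max\{1+\sigma,\beta\}$.

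**Space.** Since $s\ge\beta$, the sets stored by a tube structure on $n$ points satisfy $\sum|C|^s\le n^{s-\beta}\sum|C|^\beta=O(n^{s+\tau})$. Applying this at both levels gives
$$\sum_C\sum_{C'}|C'|^s=O\Big(\sum_C|C|^{s+\tau}\Big)=O(N^{s+2\tau}).$$
Each set $C'$ has $O(\log^2N)$ point structures, each of size at most $d|C'|^sN^{o(1)}$. The total is $dN^{s+2\tau+o(1)}$. This also bounds the size and construction time of the tube structures, flats and projections. The same sum gives the claim about preprocessing time.

**Time.** Step 1 is the usual randomized search for a minimum. Start with any $\mathbf x\in\mathcal D$ and make the tube query $(Q,\phi(\mathbf x,Q))$. If the answer is empty, $\mathbf x$ is a minimizer. Otherwise replace $\mathbf x$ by a uniformly random point of the answer, and repeat. Uniform sampling is possible because the returned sets are disjoint and their sizes are known. Each round halves the size of the answer with probability at least $1/2$, so the expected number of rounds is $O(\log N)$.

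Each grid has size
$$|W_C|=O\big((A^4R/h)^{2m+1}\big)=O(N^{(16m+8)\tau}).$$
For one pair $(C,\mathbf w)$, the tube query, the point queries and the evaluation of the candidates together take time $d|C|^{\rho+\tau}N^{o(1)}$. The sets returned in Step 2 satisfy $\sum|C|^{\rho+\tau}=O(N^{\rho+2\tau})$. The total time is
$$dN^{\rho+(16m+10)\tau+o(1)}=O(dN^{\rho+\delta}).$$

**Correctness of the first search.** Choose $\mathbf x^*\in\mathcal D$ and $\mathbf y^*\in Q$ with $\|\mathbf x^*-\mathbf y^*\|=t=\operatorname{dist}(\mathcal D,Q)$. Except with probability $N^{-2}$, (2) holds for $\phi$, $Q$ and all points of $\mathcal D$. Assume that it does. Then
$$t/A\le R\le At.$$
If $R=0$, then $\mathbf x_0\in Q$ by (2), and the answer is exact. So let $R>0$.

Since $\phi(\mathbf x^*,Q)\le At\le A^2R<A^3R$, Step 2 returns a set $C$ that contains $\mathbf x^*$. By (2), every point of $C$ is within $A^4R$ of $Q$. As $Q$ lies in a flat of dimension at most $m$, Lemma 1 gives
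$$\omega_C\le\kappa A^4R\le\kappa A^5t.\tag{5}$$

Write $\pi=\pi_C$ and $e=e_C$. The vector $\mathbf y^*-\pi(\mathbf x^*)$ lies in $Q-F_C$ and has norm at most $t+\omega_C\le(\kappa+1)A^4R$. Hence some $\mathbf w\in W_C$ is within $h$ of it. Since $h\le\epsilon t$, this offset satisfies
$$\operatorname{dist}(\pi(\mathbf x^*),Q-\mathbf w)\le h,\qquad\|e(\mathbf x^*)-\mathbf w\|\le(1+\epsilon)t.\tag{6}$$

**Correctness of the second search.** The choice of $C$ and $\mathbf w$ is independent of $\phi'$. So, except with probability $N^{-2}$, (2) holds for $\phi'$, $Q-\mathbf w$ and all points $\pi(\mathbf x)$ with $\mathbf x\in C$. Assume this too.

By (6), $\phi'(\pi(\mathbf x^*),Q-\mathbf w)\le Ah<A^2h$. Thus Step 3 returns, for this $\mathbf w$, a set $C'$ that contains $\mathbf x^*$. Every $\mathbf x\in C'$ satisfies
$$\operatorname{dist}(\pi(\mathbf x)+\mathbf w,Q)\le A^3h=\epsilon R/A\le\epsilon t.$$
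Since $\mathbf x-(\pi(\mathbf x)+\mathbf w)=e(\mathbf x)-\mathbf w$, it follows that
$$\operatorname{dist}(\mathbf x,Q)\le\|e(\mathbf x)-\mathbf w\|+\epsilon t\qquad\text{for all }\mathbf x\in C'.\tag{7}$$

**Correctness of the point query.** If $\omega_C\le\epsilon t$, then by (6) the recorded member $\mathbf x$ of $C'$ satisfies
$$\|e(\mathbf x)-\mathbf w\|\le(1+\epsilon)t+2\omega_C\le(1+3\epsilon)t.$$

Otherwise, (5) shows that $t/\omega_C$ lies in $[1/(\kappa N^{5\tau}),\,1/\epsilon]$. Since $5\tau<1$ and $N$ is large, some stored radius $r$ lies in $[(1+\epsilon)t,(1+\epsilon)^2t]$. By (6), $e(\mathbf x^*)$ is within $r$ of $\mathbf w$. The choice of $C'$, $\mathbf w$ and $r$ is independent of the random bits of the point structures. So, except with probability $N^{-2}$, one of the copies for this radius returns a point $\mathbf x\in C'$ with
$$\|e(\mathbf x)-\mathbf w\|\le cr\le c(1+3\epsilon)t.$$

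In both cases, (7) gives a candidate within $c(1+4\epsilon)t$ of $Q$, and Step 5 returns a point at least as close. The total failure probability is at most $3N^{-2}\le1/N$. ■

## References

Agarwal, P. K., Har-Peled, S. & Yu, H. (2007), Embeddings of surfaces, curves, and moving points in Euclidean space, *in* 'Symposium on Computational Geometry'.

Andoni, A., Indyk, P., Krauthgamer, R. & Nguyen, H. L. (2009), Approximate line nearest neighbor in high dimensions, *in* 'Symposium on Discrete Algorithms', pp. 293–301.

Andoni, A., Laarhoven, T., Razenshteyn, I. & Waingarten, E. (2017), Optimal hashing-based time–space trade-offs for approximate near neighbors, *in* 'Symposium on Discrete Algorithms', pp. 47–66.

Basri, R., Hassner, T. & Zelnik-Manor, L. (2011), 'Approximate nearest subspace search', *IEEE Transactions on Pattern Analysis and Machine Intelligence* **33**(2), 266–278.

Basu, S., Pollack, R. & Roy, M.-F. (2006), *Algorithms in Real Algebraic Geometry*, 2nd edn, Springer.

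Businger, P. & Golub, G. H. (1965), 'Linear least squares solutions by Householder transformations', *Numerische Mathematik* **7**, 269–276.

Chan, T. M. & Zheng, D. W. (2022), Hopcroft's problem, log-star shaving, 2D fractional cascading, and decision trees, *in* 'Symposium on Discrete Algorithms'.

Chazelle, B. (1993), 'Cutting hyperplanes for divide-and-conquer', *Discrete & Computational Geometry* **9**, 145–158.

Erickson, J. (2000), 'Space-time tradeoffs for emptiness queries', *SIAM Journal on Computing* **29**(6), 1968–1996.

Matoušek, J. (1993), 'Range searching with efficient hierarchical cuttings', *Discrete & Computational Geometry* **10**, 157–182.

Matoušek, J. & Patáková, Z. (2015), 'Multilevel polynomial partitions and simplified range searching', *Discrete & Computational Geometry* **54**, 22–41. arXiv:1406.3058.

Mulzer, W., Nguyen, H. L., Seiferth, P. & Stein, Y. (2015), Approximate k-flat nearest neighbor search, *in* 'Symposium on Theory of Computing'. arXiv:1411.1519.

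Pan, J. & Manocha, D. (2016), 'Fast probabilistic collision checking for sampling-based motion planning using locality-sensitive hashing', *International Journal of Robotics Research* **35**(12).

Xie, J., Yu, J. X. & Liu, Y. (2026), 'Fast approximate line nearest neighbor search', arXiv:2610.37256.

Yomdin, Y. & Comte, G. (2004), *Tame Geometry with Application in Smooth Analysis*, Lecture Notes in Mathematics 1834, Springer.
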